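# Persistence Diagrams of Sliding Windows Identify the Correlation Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topological anomaly detectors replace each window of a multivariate time series by the Vietoris–Rips persistence diagrams of its correlation matrix. Very different matrices share the same diagrams, so these detectors appear blind to many changes. We prove that, for independent Gaussian observations, sampling noise removes these blind spots. For any number $D\ge4$ of channels and any fixed window size $\Delta\ge4$, the joint law of the diagrams of orders 0 and 1 determines every positive definite correlation matrix, up to relabelling of the channels. This yields a topological test that is consistent against every other change of correlation, and an estimator of the whole matrix from diagrams alone.

## 1. Introduction

Persistent homology is a common summary of the correlation network of a multivariate signal, notably in neuroscience (Petri et al., 2014; Giusti et al., 2015). The TADA procedure of Chazal, Levrard and Royer (2024) turns this summary into an anomaly detector, by monitoring the diagrams of successive windows. Its guarantees concern the quantization of diagrams and the type I error, while its power is assessed by experiments. Its authors give two examples of anomalies that it cannot see: permutations of the channels, and rescalings.

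The present paper asks what else is lost when windows are replaced by diagrams. At the population level, a great deal is lost. On an open set of correlation matrices, the diagrams of all orders depend on only $D-1$ of the $\binom D2$ entries (Section 4.1). However, a detector observes the diagrams of *empirical* correlation matrices, which are random. What matters for power is whether the *law* of these diagrams determines the matrix. We show that it always does.

Inverse problems for persistence have mostly been studied without randomness; see Oudot and Solomon (2018) for a survey. Beers et al. (2024) recover a generic point cloud from its barcodes when an associated graph is globally rigid. Solomon, Wagner and Bendich (2021) recover a metric space from the diagrams of many labelled subsets.

For random diagrams, the curvature of a disk of constant curvature can be recovered (Bubenik et al., 2020), but limiting Betti numbers and Euler curves do not identify a sampling density (Vishwanath et al., 2020; Fleckenstein and Hellmer, 2024). Krebs and Rademacher (2023) test for a break in the law of a sequence of diagrams, which leaves open which changes in the data cause such a break. Blevins, Kim and Bassett (2021) observed numerically that the persistent homology of added noise helps to distinguish network models. We know of no earlier theorem that identifies an unrestricted correlation matrix from the law of its diagrams.

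The proof has three steps. First, we find diagrams that force all channels but one to lie on a great circle. The link between rigidity and barcodes comes from Beers et al. (2024), and our configurations are built on four-point cycles, whose diagrams were studied by Gómez and Mémoli (2021). Second, analytic continuation turns the probabilities of these diagrams into a sum of Gaussian integrals, taken over all labellings of the points and all orderings of the gaps between them. Third, we separate the terms of this sum. Separation by growth rates is classical for finite mixtures (Teicher, 1963; Yakowitz and Spragins, 1968). Here different terms may grow at the same rate, and a convex polygon argument is used to find one that cannot cancel.

### 1.1 Contributions

- We prove that the law of $D+1$ numbers read from the diagrams of orders 0 and 1 determines the correlation matrix up to relabelling. There is no genericity or sparsity assumption, and the window may be much shorter than the number of channels.
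- We prove that finite mixtures of irreducible regimes are identifiable too, which is relevant when the training data contain anomalies.
- We derive a level-$\alpha$ test that is consistent against every change of correlation other than a relabelling, and an estimator that converges at the parametric rate for almost every matrix.
- For long windows, we locate the hidden information in the covariances of the death times. A bounded number of windows then detects almost every hidden change, whereas a single window cannot do so with vanishing error.

### 1.2 Organization of the paper

Section 2 describes the model and the procedures. Section 3 states and discusses the results, and Section 4 applies them to two examples. Open questions are listed in Section 5, and all proofs are given in Section 6.

## 2. Methodology

### 2.1 From windows to persistence diagrams

Let $\mathcal R_D$ be the set of positive definite $D\times D$ matrices with unit diagonal, seen as an open convex subset of $\mathbb R^{\binom D2}$. For a permutation $\tau$, let $R^\tau_{ij}=R_{\tau(i)\tau(j)}$. We write $R\sim R'$ if $R'=R^\tau$ for some $\tau$, and set
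$$\mathrm d_\sim(R,R')=\min_\tau\|R^\tau-R'\|_F .$$
The *components* of a symmetric matrix are the connected components of the graph of its nonzero off-diagonal entries. The matrix is *irreducible* if it has only one component.

A *window with correlation $R\in\mathcal R_D$* consists of $\Delta$ i.i.d. Gaussian vectors of $\mathbb R^D$ with correlation matrix $R$. Their means and variances are arbitrary. Let $\hat R$ be their empirical Pearson correlation matrix.

As in TADA, the pair $\{i,j\}$ receives the weight $1-\hat R_{ij}$. The Vietoris–Rips complex at scale $t$ consists of the sets of channels in which all weights are at most $t$. We denote by $X^{(0)},X^{(1)},\dots$ the persistence diagrams of this filtration over a fixed field, without diagonal points. The *population diagrams* are those built from $1-R$.

### 2.2 Conversion into vectors

The finite death times of $X^{(0)}$ are the edge weights $x_1\le\dots\le x_{D-1}$ of a minimum spanning tree. Let $(b,d)$ be the point of $X^{(1)}$ that dies last. Ties are broken by the latest birth, and $(b,d)=(0,0)$ if $X^{(1)}$ is empty. We keep only
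$$V=(x_1,\dots,x_{D-1},b,d)\in\mathbb R^{D+1},$$
and denote its law by $P_R$. This vector contains no channel label.

### 2.3 Detection and estimation procedures

Let $\Phi:\mathbb R^{D+1}\to\mathcal H$ be the feature map of the kernel $\exp(-\|v-v'\|^2)$, and let $\mu_R=\int\Phi\,dP_R$. The mean of $\Phi$ determines a probability measure on $\mathbb R^{D+1}$ (Sriperumbudur et al., 2010).

Successive windows give a sequence $V_1,\dots,V_n$. We assume that it is stationary, with $\beta$-mixing coefficients at most $\beta(q)$. In particular, the law of $(V_i,V_{i+q})$ is within total variation distance $\beta(q)$ of the product of its marginals. Put
$$\hat\mu=\frac1n\sum_{i=1}^n\Phi(V_i),\qquad \varepsilon_n^2=\frac1n\Big(1+2\sum_{q=1}^{n-1}\beta(q)\Big).$$

Given a second such sequence, with empirical mean $\hat\mu'$, we use the kernel two-sample test (Gretton et al., 2012)
$$T_\alpha=\mathbf 1\{\|\hat\mu-\hat\mu'\|>2\varepsilon_n/\sqrt\alpha\}.$$
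Given a compact set $\mathcal K\subset\mathcal R_D$, we use a measurable minimum distance estimator, as in Chérief-Abdellatif and Alquier (2022):
$$\tilde R\in\arg\min_{R'\in\mathcal K}\|\hat\mu-\mu_{R'}\|.$$
Both procedures are standard. What has to be proved is that $P_R$ retains the information they need.

## 3. Theoretical results

### 3.1 Identifiability of the correlation matrix

**Theorem 1.** *Let $D\ge4$ and $\Delta\ge4$.*

1. *For all $R,R'\in\mathcal R_D$, we have $P_R=P_{R'}$ if and only if $R\sim R'$.*
2. *If $R_1,\dots,R_p\in\mathcal R_D$ are pairwise inequivalent and $\sum_iw_iP_{R_i}=0$ for real numbers $w_i$, then $w_i=0$ whenever $R_i$ is irreducible.*

In this model, the only changes that leave the law of $(X^{(0)},X^{(1)})$ unchanged are therefore generated by shifts, positive rescalings and permutations of the channels. The same holds if $1-\hat R_{ij}$ is replaced by any strictly decreasing function of $\hat R_{ij}$. The second part shows that a finite mixture of irreducible regimes determines its regimes and their proportions.

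The bound $D\ge4$ is the condition for $X^{(1)}$ to be possibly nonempty. Some lower bound on $\Delta$ is necessary. For $\Delta=2$, empirical correlations equal $\pm1$ and $V$ takes two values, so $P_R$ reduces to one continuous real function of $R$.

### 3.2 Consistent test and estimation from diagrams

**Theorem 2.** *Let $D\ge4$ and $\Delta\ge4$, and let the two sequences of Section 2.3 have marginal laws $P_R$ and $P_{R'}$.*

1. *If $R\sim R'$, then $\mathbb P(T_\alpha=1)\le\alpha$. Otherwise $\eta=\|\mu_R-\mu_{R'}\|$ is positive, and $\mathbb P(T_\alpha=0)\le16\varepsilon_n^2/\eta^2$ as soon as $\varepsilon_n\le\eta\sqrt\alpha/4$.*
2. *There are $C>0$ and $\gamma\ge1$, depending only on $D$, $\Delta$ and $\mathcal K$, such that for all $R\in\mathcal K$,*
$$\mathbb E\,\mathrm d_\sim(\tilde R,R)\le C\varepsilon_n^{1/\gamma}.$$
3. *For every $R\in\mathcal K$ outside the zero set of a nonzero analytic function on $\mathcal R_D$, there is $C_R=C_R(\Delta,\mathcal K)$ such that $\mathbb E\,\mathrm d_\sim(\tilde R,R)^2\le C_R\,\varepsilon_n^2$.*

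The procedures are consistent whenever $\beta(q)\to0$. Two situations deserve mention.

- For overlapping windows of an i.i.d. Gaussian series, $\beta(q)$ vanishes once the windows are disjoint. Then $\varepsilon_n=O(n^{-1/2})$, and almost every matrix is estimated at the same rate in $n$ as from the raw data.
- If a fraction $h$ of the windows is corrupted arbitrarily, $\hat\mu$ moves by at most $\sqrt2h$. The statements then hold with $\varepsilon_n+\sqrt2h$ in place of $\varepsilon_n$.

### 3.3 Long windows

As $\Delta$ grows, the diagrams converge to the population diagrams, and one might expect the blind spots to return. The next result shows that they almost never do. Call a matrix *tie-free* if its $\binom D2$ off-diagonal entries are distinct.

**Theorem 3.** *Let $R\in\mathcal R_D$ be tie-free, with no zero entry.*

1. *For all but finitely many tie-free $R'$, the total variation distance between the laws of $X^{(0)}$ under $R$ and $R'$ has a positive lower limit as $\Delta\to\infty$.*
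2. *If $R'$ is tie-free and has the same population diagrams as $R$ in all orders, the total variation distance between the laws of $(X^{(0)},X^{(1)},\dots)$ has upper limit smaller than $1$.*

By the first part, the number of independent windows needed to distinguish $R$ from $R'$ with prescribed errors stays bounded as $\Delta\to\infty$. By the second, no score computed from the diagrams of one window detects such a hidden change with vanishing errors. Several windows have to be pooled.

The mechanism is the classical formula of Pearson and Filon (1898). The vector $\sqrt\Delta(\hat R-R)$ is asymptotically centered Gaussian, with covariances
$$\begin{aligned}\Gamma_{ij,kl}={}&\tfrac12R_{ij}R_{kl}\,(R_{ik}^2+R_{il}^2+R_{jk}^2+R_{jl}^2)+R_{ik}R_{jl}+R_{il}R_{jk}\\&-R_{ij}(R_{ik}R_{il}+R_{jk}R_{jl})-R_{kl}(R_{ik}R_{jk}+R_{il}R_{jl}).\end{aligned}\tag{1}$$
The joint fluctuations of two entries that appear in the diagram thus depend on entries that do not.

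## 4. Applications

### 4.1 Networks with a hub

Consider matrices close to the one with $R_{1i}=1/2$ and $R_{il}=1/4$ for distinct $i,l\ge2$. In the population filtration, all edges at channel 1 appear first, and from then on the complex is a cone. The population diagrams of positive order are empty, and the one of order 0 records only the numbers $h_i=R_{1i}$. The other $\binom{D-1}2$ correlations can vary freely without affecting any population diagram.

Theorem 1 identifies all of them, up to relabelling. When the $h_i$ are distinct and the window is long, they can be read from (1), which becomes
$$\Gamma_{1i,1l}=R_{il}(1-h_i^2-h_l^2)-\tfrac12h_ih_l(1-h_i^2-h_l^2-R_{il}^2).$$
At the reference matrix, the derivative of this expression in $R_{il}$ and the variances $(1-h_i^2)^2$ all equal $9/16$. A small change in $R_{il}$ therefore moves the correlation between two death times by about the same amount.

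### 4.2 Serial dependence inside a window

Theorem 1 assumes independent observations within each window. For a given change, its conclusion extends to almost every Gaussian dynamics.

**Corollary 4.** *Let $D\ge4$ and $\Delta\ge4$. Consider two families of centered nondegenerate Gaussian laws on $\mathbb R^{\Delta\times D}$, whose covariances depend analytically on a parameter $a$ in a connected open subset of a Euclidean space. Assume that, for one value of $a$, they are windows with correlations $R\not\sim R'$. Then the two laws of $V$ differ for all $a$ outside the zero set of a nonzero analytic function.*

For instance, let $Y_t=aY_{t-1}+\xi_t$ be stationary, and let the law of the i.i.d. innovations change from $\mathcal N(0,R)$ to $\mathcal N(0,R')$. The law of $V$ changes for all $a\in(-1,1)$ outside a discrete set. The proof of Theorem 2(1) uses only that the two laws differ, so its bounds apply to this case.

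## 5. Conclusion

For Gaussian windows, the persistence diagrams of orders 0 and 1 form, in law, a complete invariant of the unlabelled correlation network. Changes that leave the population topology intact remain visible in the fluctuations of the diagrams.

The constants in Theorem 2 are not explicit, and our argument gives no useful control of their dependence on $D$. We also leave open the case $\Delta=3$, mixtures of reducible regimes, and the exceptional parameters in Corollary 4. Finally, we do not know whether the law of $X^{(0)}$ alone, or the mean measures that TADA quantizes, identify every matrix.

## 6. Proofs

### 6.1 Analytic and topological tools

We use the following standard facts.

- *Stability* (Chazal, de Silva and Oudot, 2014). Changing all weights by at most $\epsilon$ changes the diagrams by at most $\epsilon$ in bottleneck distance.
- *Joins.* For nonempty complexes, $H_1(Z*Z')\cong\tilde H_0(Z)\otimes\tilde H_0(Z')$ over a field.
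- *Łojasiewicz's inequality* (Łojasiewicz, 1959). Let $G$ be real analytic on an open set, with nonempty zero set $Z$. On each compact subset, $|G|\ge c\,\mathrm{dist}(\cdot,Z)^{\gamma}$ for some $c,\gamma>0$.
- *Local central limit theorem* (Prokhorov, 1952). For i.i.d. square integrable vectors, if some partial sum has a density, then the central limit theorem holds in total variation.

Set $m=\Delta-1$. After centering and an orthogonal change of coordinates, the channels become vectors $Z_i\in\mathbb R^m$, and the $m$ coordinates of $(Z_i)_i$ are i.i.d. centered Gaussian vectors with correlation $R$. The matrix $\hat R$ is the Gram matrix of the points $U_i=Z_i/\|Z_i\|$ of the sphere $\mathbb S^{m-1}$.

We may rescale the channels so that the inverse covariance matrix $K$ has unit diagonal. The map $R\mapsto K$ is a bijection of $\mathcal R_D$ that commutes with relabelling and preserves components. Let $\nu$ be the uniform law on $(\mathbb S^{m-1})^D$, and let $\circ$ denote the entrywise product.

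**Lemma 5.** *The density of $(U_i)_i$ with respect to $\nu$, at a configuration with Gram matrix $C$, is*
$$L_K(C)=\kappa^D\det(K)^{m/2}\int_{\mathbb R_+^D}\prod_ir_i^{m-1}\,e^{-r^T(K\circ C)r/2}\,dr,\tag{2}$$
*where $\kappa^{-1}=\int_0^\infty r^{m-1}e^{-r^2/2}dr$. It is positive and factorizes over the components of $K$. It is analytic in $(K,C)$ near every pair with $K\in\mathcal R_D$ and $C$ positive semidefinite with unit diagonal.*

**Proof.** The density of $(Z_i)_i$ is proportional to $\det(K)^{m/2}\exp(-\frac12\sum_{i,j}K_{ij}\langle Z_i,Z_j\rangle)$, and polar coordinates give (2). By Schur's product theorem, $K\circ C\succeq\lambda_{\min}(K)I$. The integral therefore converges uniformly on a complex neighborhood of $(K,C)$. ∎

The next tool compares growth rates. Let $E\subset\mathbb R$ be finite. We say that a meromorphic function $f$ on $\mathbb C$ *has exponents in $E$* if it lies in the $\mathbb C(t)$-span of meromorphic functions $f_1,\dots,f_p$ such that
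$$f_i'-\lambda_itf_i\in\mathrm{span}_{\mathbb C(t)}(f_1,\dots,f_{i-1}),\qquad\lambda_i\in E.\tag{3}$$
A linear combination of functions with exponents in $E$ and in $E'$ has exponents in $E\cup E'$.

**Lemma 6.**

1. *If $f$ has exponents in $E$ and also in $E'$, then it has exponents in $E\cap E'$.*
2. *If $f$ has exponents in $E\subset(-\infty,\lambda)$, then $e^{-\lambda t^2/2}f(t)\to0$ as $t\to+\infty$.*
3. *Let $M$ be a positive definite $s\times s$ matrix, $\ell\in\mathbb R^s$, and $p$ a polynomial. Then $t\mapsto\int_{\mathbb R_+^s}p(r)e^{-r^TMr/2+t\ell^Tr}dr$ has exponents in*
$$\{\ell_A^TM_A^{-1}\ell_A:\ A\subset\{1,\dots,s\}\},$$
*where $M_A$ is the principal submatrix and the empty set contributes $0$. The largest of these numbers is $\ell^TM^{-1}\ell$.*

**Proof.** (1) A span as in (3) is a module over the ring of differential operators with rational coefficients; see van der Put and Singer (2003) for this language. Its composition factors are among the one-dimensional modules $\mathcal E_\lambda=\mathbb C(t)e^{\lambda t^2/2}$, $\lambda\in E$. An isomorphism $\mathcal E_\lambda\cong\mathcal E_{\lambda'}$ gives a nonzero rational function $a$ with $a'/a=(\lambda-\lambda')t$, which forces $\lambda=\lambda'$.

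The intersection of the two spans containing $f$ is a submodule of both. By the Jordan–Hölder theorem, its composition factors are modules $\mathcal E_\lambda$ with $\lambda\in E\cap E'$. Lifting their generators gives (3).

(2) Variation of constants and induction on $i$ give $f_i(t)=O(e^{\lambda't^2/2})$ for every $\lambda'>\max E$.

(3) Let $I_A[p]$ be the analogous integral over $\mathbb R_+^A$, with $r_j=0$ for $j\notin A$. For $j\in A$, integration by parts gives
$$I_A[(M_Ar)_j\,p]=t\ell_jI_A[p]+I_A[\partial_jp]+I_{A\setminus j}[p].$$
Since $M_A$ is invertible, induction on the degree shows that each $I_A[p]$ is a $\mathbb C[t]$-combination of the functions $I_{A'}[1]$. The case $p=1$ also gives
$$I_A[1]'=I_A[\ell_A^Tr]=(\ell_A^TM_A^{-1}\ell_A)\,t\,I_A[1]+\sum_{j\in A}(M_A^{-1}\ell_A)_j\,I_{A\setminus j}[1].$$
Ordering the sets $A$ by size yields (3). Finally, $\ell_A^TM_A^{-1}\ell_A$ is the maximum of $2\ell^Tr-r^TMr$ over $\mathbb R^A$, so it increases with $A$. ∎

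### 6.2 Proofs for Section 3.1

#### 6.2.1 Proof of Theorem 1

Let $N=D-1$, and label the channels $0,\dots,N$. For $\rho\in(-1,1)$ and $g\in\mathbb R^N$, put $\theta_j=g_1+\dots+g_j$. Since $m\ge3$, we can define a configuration $u(\rho,g)$ in $\mathbb S^2\subset\mathbb S^{m-1}$ by
$$u_0=(\rho,0,\sqrt{1-\rho^2}),\qquad u_j=(\cos\theta_j,\sin\theta_j,0)\quad(1\le j\le N).$$
Let $C(\rho,g)$ be its Gram matrix. For a permutation $\sigma$, let $(\sigma g)_j=g_{\sigma(j)}$. The first proposition contains all the topology in the proof.

**Proposition 7.** *Assume that $\sum_iw_iP_{R_i}=0$, and let $K_i$ correspond to $R_i$. Then, for all $\rho\in(-1,1)$ and $g\in\mathbb R^N$,*
$$\sum_iw_i\sum_\tau\sum_\sigma L_{K_i^\tau}\big(C(\rho,\sigma g)\big)=0,\tag{4}$$
*where $\tau$ ranges over the permutations of $\{0,\dots,N\}$, and $\sigma$ over the permutations of $\{1,\dots,N\}$ that fix $1$.*

To separate the terms of (4), we need two definitions.

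A *rooted block* of size $s\ge0$ is a pair $\mathsf B=(k,J)$, with $k\in\mathbb R^s$ and $J\in\mathcal R_s$, such that every component of $J$ meets the support of $k$. For $\theta\in\mathbb R^s$, set $M(\theta)_{ij}=J_{ij}\cos(\theta_i-\theta_j)$ and $\ell(\theta)_j=k_j\cos\theta_j$. The matrix $M(\theta)$ is positive definite. We define the entire function of $t$
$$F_{\mathsf B}(t;\theta)=\int_{\mathbb R_+^s}\prod_jr_j^{m-1}\,e^{-r^TM(\theta)r/2+t\,\ell(\theta)^Tr}\,dr,$$
with $F_{\mathsf B}=1$ if $s=0$.

A *chain* of size $s$ is a sequence $\mathcal S=(S_1\subsetneq\dots\subsetneq S_s)$ of subsets of $\{1,\dots,N\}$ that all contain $1$. It defines a surjective linear map $\theta_{\mathcal S}:\mathbb R^N\to\mathbb R^s$ by $\theta_{\mathcal S}(g)_j=\sum_{l\in S_j}g_l$.

**Proposition 8.** *For each rooted block $\mathsf B$ and chain $\mathcal S$ of the same size, let $c_{\mathsf B,\mathcal S}$ be a real analytic function on $\mathbb R^N$. Assume that only finitely many are nonzero, and that $c_{\mathsf B,\mathcal S}$ is unchanged when the indices of $\mathsf B$ are permuted. If*
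$$\sum_{\mathsf B,\mathcal S}c_{\mathsf B,\mathcal S}(g)\,F_{\mathsf B}(t;\theta_{\mathcal S}(g))=0\quad\text{for all }t\text{ and }g,\tag{5}$$
*then all the functions $c_{\mathsf B,\mathcal S}$ vanish.*

The propositions are proved in Sections 6.2.2 and 6.2.3. Assume that $\sum_iw_iP_{R_i}=0$, and consider a term $(i,\tau,\sigma)$ of (4).

Write $K=K_i^\tau$, and let $B=\{0,j_1,\dots,j_s\}$ be the component of $0$ in $K$, with $j_1<\dots<j_s$. Define a rooted block and a chain by
$$k_a=-K_{0j_a},\qquad J_{ab}=K_{j_aj_b},\qquad S_a=\sigma(\{1,\dots,j_a\}).$$
By (2), $L_K(C(\rho,\sigma g))$ equals
$$\Big[\kappa^{s+1}\det(K_B)^{m/2}L_{K_{B^c}}\big(C(\rho,\sigma g)_{B^c}\big)\Big]\int_0^\infty r^{m-1}e^{-r^2/2}F_{\mathsf B}(\rho r;\theta_{\mathcal S}(g))\,dr.$$
The bracket does not depend on $\rho$, because $0\notin B^c$. The $n$-th Taylor coefficient of the integral at $\rho=0$ is that of $F_{\mathsf B}$ at $t=0$, multiplied by a positive number that depends only on $n$ and $m$.

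Hence (4) implies (5), where $c_{\mathsf B,\mathcal S}$ is the sum of $w_i$ times the bracket, over the terms that produce $(\mathsf B,\mathcal S)$. Composing $\tau$ with a permutation of $\{j_1,\dots,j_s\}$ permutes the indices of $\mathsf B$, and changes neither $\mathcal S$ nor the bracket. Proposition 8 therefore applies, and all the $c_{\mathsf B,\mathcal S}$ vanish.

Now evaluate at $g=0$. Let $\mathbf 1$ denote an all-ones matrix. Then $C_{B^c}=\mathbf 1$, and $L_{K_{B^c}}(\mathbf 1)=L_{K_i}(\mathbf 1)/L_{K_B}(\mathbf 1)$.

For an irreducible matrix $H$, let $n_i(H)$ be the number of components of $K_i$ whose submatrix is equivalent to $H$. Take the rooted block $\mathsf B$ corresponding to $K_B=H$, and any chain of the same size. The number of pairs $(\tau,\sigma)$ that produce them from $K_i$ is $n_i(H)$ times a positive number independent of $i$. We obtain
$$\sum_iw_i\,L_{K_i}(\mathbf 1)\,n_i(H)=0\quad\text{for every irreducible }H.\tag{6}$$

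Choosing $H=K_i$ proves the second part of the theorem. For the first part, $P_{R_1}=P_{R_2}$ gives $L_{K_1}(\mathbf 1)n_1(H)=L_{K_2}(\mathbf 1)n_2(H)$. Multiplying by the size of $H$ and summing over equivalence classes gives $L_{K_1}(\mathbf 1)=L_{K_2}(\mathbf 1)$. Thus $n_1=n_2$, so that $K_1\sim K_2$ and $R_1\sim R_2$. The converse is immediate. ∎

#### 6.2.2 Proof of Proposition 7

In this section weights are geodesic distances $\angle(u_i,u_j)$. This amounts to applying $x\mapsto\arccos(1-x)$ to each coordinate of $V$.

For a labelled configuration $u=(u_0,\dots,u_N)$, define
$$\Psi(u)=(g_3,\dots,g_{N-1};\ g_2,e,g_N;\ b,d)\in\mathbb R^{D+1},$$
where
$$g_j=\angle(u_{j-1},u_j)\ \ (2\le j\le N),\quad e=\angle(u_0,u_N),\quad b=\angle(u_0,u_1),\quad d=\angle(u_1,u_N).$$
We use the same names for the coordinates of any $v\in\mathbb R^{D+1}$. The first $D-4$ coordinates are called *short*, and $\Sigma$ is the group that permutes them. Let
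$$v^\circ=(0,\dots,0;\ 30^\circ,90^\circ,100^\circ;\ 125^\circ,130^\circ).$$
Let $\mathcal O$ be the open set of vectors $v$ with $\|v-v^\circ\|<\eta$ and
$$0<g_3<\dots<g_{N-1},\qquad d>g_2+\dots+g_N-g_3.\tag{7}$$
For $D=4$ there are no short coordinates, and (7) is dropped.

**Lemma 9.** *If $\eta$ is small enough, then for every $v\in\mathcal O$ and every configuration $u$, the following are equivalent:*

- *$V(u)=v$;*
- *after a relabelling of $u$, we have $\Psi(u)=\sigma v$ for some $\sigma\in\Sigma$.*

*The relabelling and $\sigma$ are then unique.*

The lemma is proved in Section 6.2.4. Consider the parameters $(\rho,g)$ for which $g_2,\dots,g_N$ are positive, have sum less than $180^\circ$, and satisfy $v:=\Psi(u(\rho,g))\in\mathcal O$. They form an open set. This set is nonempty, because there is a nondegenerate spherical triangle with sides $130^\circ$, $90^\circ$ and $125^\circ$, and its first side can be subdivided.

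Fix such parameters and a ball $B_\epsilon\subset\mathcal O$ centered at $v$. Let $E_\sigma=\{u:\Psi(u)\in\sigma B_\epsilon\}$. Lemmas 5 and 9 give
$$P_R(B_\epsilon)=\sum_\tau\sum_{\sigma\in\Sigma}\int_{E_\sigma}L_{K^\tau}\big(\mathrm{Gram}(u)\big)\,\nu(du).\tag{8}$$

*The sets $E_\sigma$ have the same positive measure.* They are open and contain $u(\rho,\sigma g)$. For $3\le j\le N-2$, reflect $u_j$ in the hyperplane orthogonal to $u_{j-1}-u_{j+1}$, and leave the other points fixed. This involution is defined almost everywhere and preserves $\nu$, by Fubini's theorem. Its only effect on $\Psi$ is to exchange $g_j$ and $g_{j+1}$, and these transpositions generate $\Sigma$.

*On $E_\sigma$, the Gram matrix tends uniformly to $C(\rho,\sigma g)$ as $\epsilon\to0$.* By compactness, it suffices to show that $\Psi(u)=\sigma v$ determines the Gram matrix. Since $d=g_2+\dots+g_N<180^\circ$, the points $u_1,\dots,u_N$ lie in this order on a geodesic arc. They are prescribed linear combinations of $u_1$ and $u_N$, so their inner products with $u_0$ are determined by $b$ and $e$.

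Divide (8) by the common measure of the sets $E_\sigma$, and let $\epsilon\to0$. This gives (4) with $\sigma$ restricted to $\Sigma$, on a nonempty open set of parameters. By analyticity, that identity holds on all of $(-1,1)\times\mathbb R^N$. Summing it over all permutations of $g_2,\dots,g_N$ gives (4). ∎

#### 6.2.3 Proof of Proposition 8

For a rooted block $\mathsf B=(k,J)$, put
$$r^*(\theta)=M(\theta)^{-1}\ell(\theta),\qquad Q_{\mathsf B}(\theta)=\ell(\theta)^TM(\theta)^{-1}\ell(\theta).$$
For a diagonal matrix of signs $\epsilon$, let $\epsilon\mathsf B=(\epsilon k,\epsilon J\epsilon)$. These $2^s$ blocks are distinct, because every component of $J$ meets the support of $k$. They all have the same function $Q_{\mathsf B}$.

**Lemma 10.** *Let $\mathsf B$ and $\mathsf B'$ be rooted blocks of size $s$.*

1. *The gradients $\nabla Q_{\mathsf B}(\theta)$, $\theta\in\mathbb R^s$, span $\mathbb R^s$.*
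2. *If $Q_{\mathsf B'}=Q_{\mathsf B}$, then $\mathsf B'=\epsilon\mathsf B$ for some $\epsilon$.*
3. *For some $\theta$, all coordinates of $r^*(\theta)$ are positive.*

For a permutation $\sigma$ of $\{1,\dots,s\}$ that fixes $1$, define $T_\sigma\in GL_s(\mathbb Z)$ by
$$(T_\sigma\theta)_j=\sum_{i\le j}(\theta_{\sigma(i)}-\theta_{\sigma(i)-1}),\qquad\theta_0=0.$$
These maps reorder the increments of $\theta$, and they form a group.

**Lemma 11.** *Let $\mathcal Q$ be a finite nonempty set of functions $Q_{\mathsf B}$ on $\mathbb R^s$, stable under permutations of the variables. There is $Q\in\mathcal Q$ such that $Q\circ T_\sigma\notin\mathcal Q$ for every $\sigma\ne\mathrm{id}$.*

These lemmas are proved in Sections 6.2.5 and 6.2.6. Call $(\mathsf B,\mathcal S)$ *active* if $c_{\mathsf B,\mathcal S}\not\equiv0$. Suppose that active pairs exist, and let $s$ be their largest size. There is only one pair of size $0$, so (5) forces $s\ge1$.

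Let $\mathcal Q$ be the set of functions $Q_{\mathsf B}$ of the active pairs of size $s$. By assumption, it is stable under permutations of the variables. Choose an active pair $(\mathsf B,\mathcal S)$ such that $Q_{\mathsf B}$ is given by Lemma 11, and let $\lambda(g)=Q_{\mathsf B}(\theta_{\mathcal S}(g))$.

*Step 1: the exponent $\lambda$ belongs only to the pairs $(\epsilon\mathsf B,\mathcal S)$.* Let $(\mathsf B',\mathcal S')$ be active. Lemma 6(3) attaches to it one exponent for each set $A$ of its indices. As a function of $g$, this exponent depends only on the coordinates $\theta_{\mathcal S'}(g)_j$ with $j\in A$. Suppose that it equals $\lambda(g)$ for all $g$.

By Lemma 10(1), the gradients of $\lambda$ span the $s$-dimensional space generated by the indicator vectors of the sets $S_j$. They also lie in the span of the indicators of the sets $S'_j$, $j\in A$. Since $s$ is maximal, $\mathsf B'$ has size $s$, the set $A$ contains all its indices, and the two spans coincide.

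The first span consists of the vectors that vanish outside $S_s$ and are constant on each difference $S_j\setminus S_{j-1}$, where $S_0=\emptyset$. Thus the two chains have the same differences, up to order. In both chains the difference containing $1$ comes first. Hence $\theta_{\mathcal S'}=T_\sigma\theta_{\mathcal S}$ for some $\sigma$ fixing $1$.

As $\theta_{\mathcal S}$ is onto, $Q_{\mathsf B}\circ T_\sigma^{-1}=Q_{\mathsf B'}\in\mathcal Q$. The choice of $Q_{\mathsf B}$ gives $\sigma=\mathrm{id}$. So $\mathcal S'=\mathcal S$, and $\mathsf B'=\epsilon\mathsf B$ by Lemma 10(2).

*Step 2: choice of $g$.* Fix $g$ such that:

- all coordinates of $r^*=r^*(\theta_{\mathcal S}(g))$ are positive;
- $c_{\mathsf B,\mathcal S}(g)\ne0$;
- $\lambda=\lambda(g)$ differs from every exponent of every active pair other than the $(\epsilon\mathsf B,\mathcal S)$.

The first condition holds on a nonempty open set, by Lemma 10(3). The other two hold on dense open sets, by analyticity and Step 1. Put
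$$f(t)=\sum_\epsilon c_{\epsilon\mathsf B,\mathcal S}(g)\,F_{\epsilon\mathsf B}(t;\theta_{\mathcal S}(g)).$$
By Lemma 6(3), $f$ has exponents in a subset of $(-\infty,\lambda]$. By (5), it also has exponents in a set that does not contain $\lambda$. Parts 1 and 2 of Lemma 6 give $e^{-\lambda t^2/2}f(t)\to0$ as $t\to+\infty$.

*Step 3: contradiction.* Substituting $r\mapsto\epsilon r$ and completing the square, we find
$$e^{-\lambda t^2/2}F_{\epsilon\mathsf B}(t;\theta_{\mathcal S}(g))=\int_{\epsilon\mathbb R_+^s}\prod_j|r_j|^{m-1}e^{-(r-tr^*)^TM(r-tr^*)/2}\,dr.$$
The point $r^*$ lies in the open positive orthant. As $t\to+\infty$, this integral tends to $+\infty$ for $\epsilon=I$, and to $0$ for every other $\epsilon$. Since $c_{\mathsf B,\mathcal S}(g)\ne0$, we get $e^{-\lambda t^2/2}|f(t)|\to\infty$, which contradicts Step 2. ∎

#### 6.2.4 Proof of Lemma 9

Consider four points of the sphere with
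$$\angle(p_1,p_2)=30^\circ,\quad\angle(p_2,p_3)=100^\circ,\quad\angle(p_3,p_0)=90^\circ,\quad\angle(p_0,p_1)=125^\circ,\quad\angle(p_1,p_3)=130^\circ.$$
Then $p_2$ lies on the arc from $p_1$ to $p_3$. It follows that $\cos\angle(p_0,p_2)=\sin100^\circ\cos125^\circ/\sin130^\circ$, so $137^\circ<\angle(p_0,p_2)<138^\circ$.

Call a configuration *clustered* if it splits into nonempty groups $G_0,\dots,G_3$ such that, for all $i$ and $j$, every distance between $G_i$ and $G_j$ is within $1^\circ$ of $\angle(p_i,p_j)$. The groups are then unique. We write $\angle(G_i,G_j)$ for the smallest of these distances.

*Step 1: if $V(u)$ or $\Psi(u)$ is close enough to $v^\circ$, then $u$ is clustered.* By compactness, it suffices to examine the limit of a convergent sequence of configurations along which $V$ or $\Psi$ tends to $v^\circ$.

For $\Psi$, the limit consists of four points as above. The groups $G_0$, $G_1$, $G_3$ are then $\{u_0\}$, $\{u_1\}$, $\{u_N\}$.

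For $V$, stability shows that the limit has exactly four distinct points, with spanning tree weights $30^\circ$, $90^\circ$, $100^\circ$, and with the point $(125^\circ,130^\circ)$ in its diagram of order 1. A Vietoris–Rips complex on four points has nonzero $H_1$ only if it is a 4-cycle. So the limit is a quadrilateral with sides $30^\circ$, $90^\circ$, $100^\circ$, $125^\circ$, and both diagonals at least $130^\circ$. By the triangle inequality, the sides $30^\circ$ and $90^\circ$ are opposite. The diagonal spanning the sides $30^\circ$ and $100^\circ$ must then equal $130^\circ$, and we recover $p_0,\dots,p_3$.

*Step 2: the vector $V$ of a clustered configuration.* A minimum spanning tree has $D-4$ edges inside the groups. Its remaining weights are, in increasing order, $\angle(G_1,G_2)$, $\angle(G_3,G_0)$ and $\angle(G_2,G_3)$.

Let $t_0\le126^\circ$ be the largest distance between $G_0$ and $G_1$. At scales $t\ge t_0$, the complex is the join of its restrictions to $G_1\cup G_3$ and to $G_0\cup G_2$. For $t_0\le t<\angle(G_1,G_3)$, it is constant and its $H_1$ has dimension one. For larger $t$, its $H_1$ vanishes. The last death is therefore $\angle(G_1,G_3)$, and it occurs once.

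Suppose in addition that $G_0$ and $G_1$ are singletons. Just before $t_0$, the complex is the union of the simplices on $G_1\cup G_2$, $G_2\cup G_3$ and $G_3\cup G_0$, which is contractible. The corresponding birth is then $t_0=\angle(G_0,G_1)$.

This proves the lemma for $D=4$. Assume from now on that $D\ge5$.

*Step 3: from $V$ to $\Psi$.* Let $V(u)=v\in\mathcal O$. Choose $y,y'\in G_2$ nearest to $G_1$ and to $G_3$ respectively. Then $d\le g_2+\angle(y,y')+g_N$, and (7) gives
$$\angle(y,y')>(g_3+\dots+g_{N-1})-g_3.$$
The path from $y$ to $y'$ in the spanning tree stays in $G_2$, and has length at least $\angle(y,y')$. Since $g_3$ is the smallest short weight, this path uses all $D-4$ short edges. Hence $G_0$, $G_1$ and $G_3$ are singletons. Label them $u_0$, $u_1$ and $u_N$, and label the path $u_2,\dots,u_{N-1}$. By Step 2, $\Psi(u)=\sigma v$ for some $\sigma\in\Sigma$.

*Step 4: from $\Psi$ to $V$.* Let $\Psi(u)=\sigma v$ with $v\in\mathcal O$. For $i\ge1$ and $i+2\le j\le N$, the triangle inequality and (7) give
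$$\angle(u_i,u_j)>\sum_{i<l\le j}\angle(u_{l-1},u_l)-g_3\ \ge\ \max_{i<l\le j}\angle(u_{l-1},u_l),$$
where $g_3$ is the smallest coordinate of $v$. So the path $u_1,\dots,u_N$ is the unique minimum spanning tree of these points. Step 2 now gives $V(u)=v$.

The groups and this path determine the labelling. They also determine $\sigma$, because the short coordinates are distinct. ∎

#### 6.2.5 Proof of Lemma 10

We prove the first two parts by induction on $s$, the case $s=0$ being trivial. Let $I\ne\emptyset$ be the support of $k$, and let $W$ be its complement. The zero set of $Q_{\mathsf B}$ is
$$\{\theta:\ \cos\theta_j=0\text{ for all }j\in I\}.\tag{9}$$
If $\theta_j=0$ and all other coordinates equal $\pi/2$, then $Q_{\mathsf B}(\theta)=k_j^2$.

Now take $\theta_j=\pi/2+hx_j$ for $j\in I$, and $\theta_l=\pi/2+\phi_l$ for $l\in W$. Block inversion of $M(\theta)$ gives
$$\lim_{h\to0}h^{-2}Q_{\mathsf B}(\theta)=(k_I\circ x)^T\,\Lambda(\phi)^{-1}\,(k_I\circ x),\tag{10}$$
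where the Schur complement $\Lambda(\phi)$ satisfies, for all $y\in\mathbb R^I$,
$$y^T\Lambda(\phi)y=y^TJ_{II}\,y-Q_{\mathsf B(y)}(\phi),\qquad\mathsf B(y)=(J_{WI}\,y,\ J_{WW}).\tag{11}$$
Every component of $J_{WW}$ contains an index whose row in $J_{WI}$ is nonzero. Hence $\mathsf B(y)$ is a rooted block, of size less than $s$, for all $y$ outside finitely many hyperplanes.

(1) Let $z$ be orthogonal to all the gradients. Then $Q_{\mathsf B}$ is invariant under translations along $z$, and (9) gives $z_I=0$. By (10) and (11), $Q_{\mathsf B(y)}$ is invariant along $z_W$. The induction hypothesis gives $z_W=0$.

(2) The vectors $k$ and $k'$ agree up to signs, so after changing signs in $\mathsf B'$ we may assume that $k=k'$. Then (10) gives $\Lambda=\Lambda'$. Taking all $\phi_l=\pi/2$ in (11) gives $J_{II}=J'_{II}$, and therefore $Q_{\mathsf B(y)}=Q_{\mathsf B'(y)}$ for all $y$.

By induction, for almost every $y$ there are signs $\epsilon$ on $W$ with $\mathsf B'(y)=\epsilon\mathsf B(y)$. One choice of signs works for a set of vectors $y$ of positive measure, and this set spans $\mathbb R^I$. Thus $J'_{WI}=\epsilon J_{WI}$ and $J'_{WW}=\epsilon J_{WW}\epsilon$. Extending $\epsilon$ by $+1$ on $I$ proves the claim.

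(3) We have $\partial_jQ_{\mathsf B}=2r^{*T}\partial_j\ell-r^{*T}(\partial_jM)r^*$. The vector $\partial_j\ell$ is supported on coordinate $j$, and $\partial_jM$ on row and column $j$. So $r_j^*\equiv0$ would imply $\partial_jQ_{\mathsf B}\equiv0$, contradicting part 1. By analyticity, there is a point $\theta$ at which no coordinate of $r^*$ vanishes. Adding $\pi$ to $\theta_j$ changes the sign of $r_j^*$ alone, so all coordinates can be made positive. ∎

#### 6.2.6 Proof of Lemma 11

We may assume that $s\ge3$, since otherwise $\sigma$ is the identity. Fix $Q_0\in\mathcal Q$, and let
$$\mathcal A=\{A\in GL_s(\mathbb Z):\ Q_0\circ A\in\mathcal Q\}.$$
This set contains the identity and is stable under permutations of columns.

It is also finite. Indeed, let $H(Q)=\int_{[0,2\pi]^s}\nabla Q\,\nabla Q^T$. The matrix $H(Q_0)$ is positive definite by Lemma 10(1). Each $A\in\mathcal A$ preserves the Haar measure of the torus, so $A^TH(Q_0)A=H(Q_0\circ A)$ takes finitely many values. The columns of $A$ are thus bounded integer vectors.

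For $A\in\mathcal A$ with columns $a_1,\dots,a_s$, put $a_0=-(a_1+\dots+a_s)$. Any two of $a_0,\dots,a_s$ are linearly independent. Since $\mathcal A$ is finite, we can choose a linear map $\Pi:\mathbb R^s\to\mathbb R^2$ that preserves this property for every $A\in\mathcal A$.

Choose $A\in\mathcal A$ that maximizes the perimeter
$$\mathrm{per}(A)=\sum_{j=0}^s\|\Pi a_j\|.$$
Permute its columns so that the directions of $\Pi a_0,\Pi a_1,\dots,\Pi a_s$ are in cyclic order. Let $z_j=a_j+\dots+a_s$ and $z_{s+1}=0$. Then $\Pi z_1,\dots,\Pi z_{s+1}$ are the successive vertices of a strictly convex polygon.

We have $A\theta=\sum_j(\theta_j-\theta_{j-1})z_j$. With the convention $\sigma(s+1)=s+1$, the columns of $AT_\sigma$ are therefore $z_{\sigma^{-1}(j)}-z_{\sigma^{-1}(j+1)}$. So $\mathrm{per}(AT_\sigma)$ is the length of the closed tour that visits the same vertices in the order $\sigma^{-1}(1),\dots,\sigma^{-1}(s+1)$.

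Let $\sigma\ne\mathrm{id}$. Since $\sigma$ fixes $1$ and $s+1$, this tour is not the boundary of the polygon. The boundary is the unique shortest tour, because any other tour has two crossing edges, and uncrossing them strictly shortens it. Hence $\mathrm{per}(AT_\sigma)>\mathrm{per}(A)$, and $AT_\sigma\notin\mathcal A$. The function $Q=Q_0\circ A$ has the required property. ∎

### 6.3 Proofs for Sections 3.2, 3.3 and 4

#### 6.3.1 Proof of Theorem 2

The kernel takes values in $[0,1]$, so
$$\big|\mathbb E\langle\Phi(V_i)-\mu_R,\ \Phi(V_{i+q})-\mu_R\rangle\big|\le\beta(q).$$
It follows that $\mathbb E\|\hat\mu-\mu_R\|^2\le\varepsilon_n^2$, and that $\mathbb E\|\hat\mu-\hat\mu'-(\mu_R-\mu_{R'})\|^2\le4\varepsilon_n^2$. By Theorem 1, $\mu_R=\mu_{R'}$ exactly when $R\sim R'$. Markov's inequality gives the first part.

By Lemma 5, $R\mapsto\mu_R$ is analytic. The analytic function $\|\mu_R-\mu_{R'}\|^2$ vanishes exactly on $\{R\sim R'\}$, where the Lipschitz function $\mathrm d_\sim$ vanishes too. Łojasiewicz's inequality gives $C$ and $\gamma\ge1$ such that, on $\mathcal K^2$,
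$$\mathrm d_\sim(R,R')^\gamma\le C\|\mu_R-\mu_{R'}\|.$$
The definition of $\tilde R$ gives $\|\mu_{\tilde R}-\mu_R\|\le2\|\hat\mu-\mu_R\|$. Jensen's inequality proves the second part.

Let $G(R)$ be the Gram determinant of the partial derivatives of $\mu_R$, which is analytic. Suppose that $G\equiv0$. On an open set where the differential has maximal rank, its kernel would contain a smooth nonvanishing vector field. Then $\mu_R$ would be constant along a nonconstant curve, whereas its fibers are finite by Theorem 1. So $G\not\equiv0$.

If $G(R)\ne0$, then $\mathrm d_\sim(R,R')\le C_R\|\mu_R-\mu_{R'}\|$ for $R'$ near $R$, and hence for $R'$ near any relabelling of $R$. By compactness and Theorem 1, this extends to all $R'\in\mathcal K$ with a larger constant. The third part follows. ∎

#### 6.3.2 Proof of Theorem 3

For a tie-free matrix, the entries of $\hat R$ are ordered like those of $R$ with probability tending to one. The sorted death times of order 0 are then $1-\hat R_{e_1},\dots,1-\hat R_{e_{D-1}}$, where $(e_a)$ is the ordered minimum spanning tree of $1-R$. They are asymptotically Gaussian, with center $(1-R_{e_a})_a$ and covariance $(\Gamma_{e_a,e_b})_{a,b}/\Delta$.

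If the centers for $R$ and $R'$ differ, the total variation distance tends to one. If the centers agree and the covariances differ, its lower limit is positive, by lower semicontinuity under weak convergence. It remains to count the matrices $R'$ for which both agree.

There are finitely many choices for the ordered spanning tree of $R'$, so we fix one. The entries of $R'$ on this tree are prescribed and nonzero. Let $i$ and $l$ be at distance at least two in the tree, and let $ij$ and $kl$ be the first and last edges of the path between them.

By (1), the prescribed number $\Gamma_{ij,kl}$ is a quadratic polynomial in $R'_{il}$, with leading coefficient $R'_{ij}R'_{kl}/2\ne0$. Its other coefficients involve only pairs that are closer in the tree. By induction on the distance, each entry has finitely many possible values. This proves the first part.

For the second part, let $y_1,\dots,y_p$ be the distinct positive finite coordinates of the common population diagrams. Each $y_a$ equals $1-R_{f_a}$ for a unique edge $f_a$, and $1-R'_{f'_a}$ for a unique edge $f'_a$. When the order of the entries is preserved, the empirical diagrams are obtained by replacing $y_a$ with $1-\hat R_{f_a}$, or with $1-\hat R'_{f'_a}$. So it suffices to compare the vectors $(\hat R_{f_a})_a$ and $(\hat R'_{f'_a})_a$, which have the same center.

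By the local central limit theorem, the centered and rescaled empirical covariance matrix converges in total variation to a nondegenerate Gaussian law. The map from a covariance matrix to its variances and correlations is a diffeomorphism, so the same holds for both vectors. Two nondegenerate Gaussian laws on $\mathbb R^p$ are at total variation distance less than one. ∎

#### 6.3.3 Proof of Corollary 4

By Theorem 1, some event $\{V\in E\}$ has different probabilities under the two laws at the given value of $a$. The probability of a fixed Borel set under a centered nondegenerate Gaussian law is analytic in the covariance matrix. The difference of the two probabilities is therefore a nonzero analytic function of $a$. ∎

## References

- D. Beers, H. A. Harrington, J. Leygonie, U. Lim and L. Theran (2024). Fibers of point cloud persistence. arXiv:2411.08201.
- A. S. Blevins, J. Z. Kim and D. S. Bassett (2021). Variability in higher order structure of noise added to weighted networks. arXiv:2101.03933.
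- P. Bubenik, M. Hull, D. Patel and B. Whittle (2020). Persistent homology detects curvature. *Inverse Problems* 36.
- F. Chazal, V. de Silva and S. Oudot (2014). Persistence stability for geometric complexes. *Geom. Dedicata* 173.
- F. Chazal, C. Levrard and M. Royer (2024). Topological analysis for detecting anomalies (TADA) in time series. arXiv:2406.06168.
- B.-E. Chérief-Abdellatif and P. Alquier (2022). Finite sample properties of parametric MMD estimation: robustness to misspecification and dependence. *Bernoulli* 28.
- T. Fleckenstein and N. Hellmer (2024). When do two distributions yield the same expected Euler characteristic curve in the thermodynamic limit? arXiv:2401.04580.
- C. Giusti, E. Pastalkova, C. Curto and V. Itskov (2015). Clique topology reveals intrinsic geometric structure in neural correlations. *PNAS* 112.
- M. Gómez and F. Mémoli (2021). Curvature sets over persistence diagrams. arXiv:2103.04470.
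- A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf and A. Smola (2012). A kernel two-sample test. *JMLR* 13.
- J. Krebs and D. Rademacher (2023). On the stability of filtration functions for dependent data with applications to break detection. arXiv:2311.11259.
- S. Łojasiewicz (1959). Sur le problème de la division. *Studia Math.* 18.
- S. Oudot and E. Solomon (2018). Inverse problems in topological persistence. arXiv:1810.10813.
- K. Pearson and L. N. G. Filon (1898). Mathematical contributions to the theory of evolution IV. *Phil. Trans. R. Soc. A* 191.
- G. Petri et al. (2014). Homological scaffolds of brain functional networks. *J. R. Soc. Interface* 11.
- Yu. V. Prokhorov (1952). A local theorem for densities. *Dokl. Akad. Nauk SSSR* 83.
- E. Solomon, A. Wagner and P. Bendich (2021). From geometry to topology: inverse theorems for distributed persistence. arXiv:2101.12288.
- B. Sriperumbudur, A. Gretton, K. Fukumizu, B. Schölkopf and G. Lanckriet (2010). Hilbert space embeddings and metrics on probability measures. *JMLR* 11.
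- H. Teicher (1963). Identifiability of finite mixtures. *Ann. Math. Statist.* 34.
- M. van der Put and M. Singer (2003). *Galois Theory of Linear Differential Equations*. Springer.
- S. Vishwanath, K. Fukumizu, S. Kuriki and B. Sriperumbudur (2020). On the limits of topological data analysis for statistical inference. arXiv:2001.00220.
- S. Yakowitz and J. Spragins (1968). On the identifiability of finite mixtures. *Ann. Math. Statist.* 39.
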